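# Sharp Approximation Rates for Binary Controllers in Deep Residual Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cheng and Li proved that binary controls approximate full-precision controls in the continuous idealisation of a frozen Vision Transformer. We determine the optimal exponent of this approximation, both for the idealisation and for a network of $N$ residual layers with step $1/N$. Suppose that the frozen blocks are uniformly $C^s$, $s\ge1$, and that the inputs range over a compact set with covering numbers of order $\rho^{-m}$. We show that every linear controller with entries in $[-1,1]$ is matched uniformly, at the same depth, by a controller with entries $\pm c$, for any fixed $c>1$. The error is $O(N^{-\alpha})$, where
$$\alpha=\min\Big\{s,\ \frac32+\frac{s-1}{m},\ 2\Big\},$$
with an extra factor $\log N$ when $s=1+m/2\ge2$. The bound requires either one affine correction of the output or tuned scales in a fixed number of final layers. Without a correction, the known rate $1/N$ cannot be improved in general. The exponent $\alpha$ is optimal in the worst case over $C^s$ blocks, even for controllers with any fixed bit width, any rank and bounded real scales in every layer.

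**Keywords:** Binary Control · Low-Rank Adaptation · Discrepancy Theory

## 1 Introduction

Low-Rank Adaptation (LoRA) [10] and AdaptFormer [4] adapt a pre-trained model by attaching small trainable maps to frozen blocks. Zhang, Cheng and Li [25] treat these maps as controls of a dynamical system and propose to make them binary. Their Theorem 2 supports this design. For a Vision Transformer (ViT) idealised as a flow with Lipschitz blocks, it states that binary controls approximate the input-output map of a full-precision control uniformly on compact sets.

That theorem lets the control switch as often as needed, whereas a network with $N$ frozen blocks offers only $N$ choices. It gives no rate and does not cover discrete networks. The quantitative results available for such rounding problems are of first order. Sum-up rounding achieves $O(1/N)$ [16]. Soltanalian [19] obtains this rate for the input-output maps of low-bit residual networks and shows by example that it is sharp.

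We show that, for linear controllers on blocks smoother than Lipschitz, the binary choices can be made so that the entire first-order error is *one affine map of the output*. A trainable affine head absorbs this map, and a fixed number of layer-wise scales can cancel it. The error that remains depends on the smoothness $s$ of the blocks and the dimension $m$ of the input set.

We make three contributions, all for residual branches of size $1/N$ and bounded target controls. (1) With amplitude slightly above the target's bound and one of the two corrections, binary controllers attain the exponent $\alpha$, which exceeds $1$ whenever $s>1$ (Section 4.2). No layer is added, and no relation between different frozen blocks is assumed. (2) At a larger amplitude, binary matrices of rank one attain the same exponent (Section 4.1). (3) Over the class of $C^s$ blocks, no controller with a fixed finite alphabet and bounded scales has a better worst-case exponent, even with a bounded affine output map (Section 5). The upper and lower bounds agree up to constants, except for a factor $\log N$ on the line $s=1+m/2\ge2$.

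## 2 Related Works

**Quantized Adaptation and Approximation:** Binary low-rank adapters are studied in [25] through reachability and in [7] through weight reconstruction. The closest quantitative works are [19], which proves the first-order law under bounded variation in depth, and [15], which lets the library of operations vary as well. They treat more general libraries than ours. We use the fact that the quantized part is affine to pass first order. One-bit networks with higher-order accuracy appear in [9], where the whole network is built for the target function.

**Rounding in Optimal Control:** Sum-up rounding [16] keeps the accumulated control error bounded, as sigma-delta modulation does [6]. Veliov [24] studies first-order estimates for Euler systems. In [23] he obtains higher-order estimates for reachable sets, using piecewise constant controls that are not restricted to finitely many values. Here one finite-valued control must serve all inputs at once. We borrow two ideas from numerical integration: raising the order by a near-identity change of variables [2], and making local errors cancel by randomization [5, 11]. The positive drift in our lower bound is related to quadratic obstructions to controllability [20] and to the order barrier for splitting [17].

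**Discrepancy Theory:** Our Lemma 1 is a form of dependent rounding [1, 8]. Lemma 2 uses the partial coloring theorem of Lovett and Meka [13], multiscale arguments of the kind used by Matoušek [14] and Siegel [18], and a halving argument in the spirit of [12]. We claim no novelty for these techniques. DiscQuant [3] applies discrepancy theory to weight rounding, with data-dependent guarantees.

## 3 A Finite-Depth Framework for Controlled ViT Systems

This section fixes the model and explains where the first-order barrier comes from.

### 3.1 Dynamics of Networks and Flows

States lie in $X=\mathbb R^{d\times h}$ with the Frobenius norm $|\cdot|$. We assume $d,h\ge2$ and put $D=dh$. Let $\mathbb G$ be the space of maps $g(x)=xA+B$ with $A\in\mathbb R^{h\times h}$ and $B\in X$. We identify $g$ with $(A,B)$, so $\mathbb G$ has dimension $p=h^2+dh$. Let $\mathbb B\subset\mathbb G$ be the cube with entries in $[-1,1]$. A prime denotes the linear part of an affine map. Note that $u'\circ g\in\mathbb G$ for $u,g\in\mathbb G$.

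Put $\delta=1/N$ and $I_n=[n\delta,(n+1)\delta)$. A *controller* is a sequence $g[0],\dots,g[N-1]$ in $\mathbb G$, and we write $g_t=g[n]$ on $I_n$. Following [25], frozen blocks $r_t:X\to X$ define two models:
$$\text{network: }\ x_{(n+1)\delta}=x_{n\delta}+\delta\,(r_{n\delta}+g_{n\delta})(x_{n\delta}),\qquad\text{flow: }\ \dot x_t=(r_t+g_t)(x_t).$$
In both, $\Phi_g$ denotes the map $x_0\mapsto x_1$. States are computed in exact arithmetic.

We treat the two models together. For the flow, let $\mathbb T=[0,1]$ and $t^-=t^+=t$. For the network, let $\mathbb T=\{0,\delta,\dots,1\}$, and on $I_n$ let $t^-=n\delta$, $t^+=(n+1)\delta$ and $r_t=r_{n\delta}$. Both models then read
$$\dot x_t=(r_t+g_t)(x_{t^-}).\tag{1}$$
If $\dot v_t=J_tv_{t^-}+f_t$, and $P_t$ solves $\dot P_t=J_tP_{t^-}$ with $P_0=I$, then
$$v_t=P_tv_0+\int_0^tP_tP_{\tau^+}^{-1}f_\tau\,d\tau,\qquad t\in\mathbb T.\tag{2}$$
For bounded $J$ and large $N$, the maps $P_t^{\pm1}$ are bounded and Lipschitz in $t\in\mathbb T$, uniformly in $N$.

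### 3.2 The First-Order Barrier

Consider the flow with $r=0$ and inputs in a ball. The linear part of $\Phi_g$ is right multiplication by a matrix with log-determinant $\delta\sum_n\operatorname{Tr}A[n]$. If all entries are $\pm c$, this number lies in $c\delta\mathbb Z$. For the target $A[n]=\frac{c\delta}{2h}I$ it equals $c\delta/2$. Every such binary controller therefore has error at least of order $1/N$.

Some correction is thus necessary to pass first order. In this example the error is affine, which suggests allowing an affine correction.

### 3.3 Smoothness, Dimension and the Rate

For $\sigma>0$, let $C^\sigma$ consist of the functions with bounded derivatives up to order $k=\lceil\sigma\rceil-1$ whose $k$-th derivatives are $(\sigma-k)$-Hölder. For $s\ge1$, we write $r\in\mathcal R^s(M)$ if $r$ is measurable in $t$ and, for all $t$,
$$|r_t(0)|\le M,\qquad\operatorname{Lip}(r_t)\le M,\qquad\|Dr_t\|_{C^{s-1}}\le M\ \text{ (when }s>1).$$
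No continuity in $t$ is required.

Let $K\subset X$ be compact, and let $\mathcal N(K,\rho)$ be the least number of closed balls of radius $\rho$ that cover it. Given $m>0$, we use the following conditions for $0<\rho\le1$, with constants $C_K,c_K>0$:
$$(\mathrm K^+)\quad\mathcal N(K,\rho)\le C_K\rho^{-m},\qquad\qquad(\mathrm K^-)\quad\mathcal N(K,\rho)\ge c_K\rho^{-m}.$$
Every compact set satisfies $(\mathrm K^+)$ with $m=D$. A compact smooth $m$-dimensional submanifold satisfies both. Finally, put
$$\beta=\min\{s,2\},\qquad\alpha=\min\Big\{\beta,\ \frac32+\frac{s-1}m\Big\},\qquad\varepsilon_N=\begin{cases}N^{-\alpha}\log N&\text{if }s=1+m/2\ge2,\\ N^{-\alpha}&\text{otherwise.}\end{cases}$$
For $m\le2$ we have $\alpha=\beta$. Table 1 shows the remaining case.

**Table 1:** The three regimes for $m>2$.

| Smoothness | Exponent $\alpha$ |
|---|---|
| $1\le s\le1+\frac{m}{2m-2}$ | $s$ |
| $1+\frac m{2m-2}\le s\le1+\frac m2$ | $\frac32+\frac{s-1}m$ |
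| $s\ge1+\frac m2$ | $2$ |

## 4 Binary Controller Design Beyond First Order

We begin with a rounding lemma, then state the main theorem, and then describe the controller that attains it.

### 4.1 Unbiased Rounding with a Prescribed Sum

A *dictionary* is a finite set $\mathcal D\subset\mathbb G$ whose entries lie in $c\mathbb Z$ for some $c>0$ and whose convex hull contains $\mathbb B$ in its interior. There are two main examples.

- **Binary:** all $(A,B)$ with entries $\pm c$, where $c>1$.
- **Rank-one binary:** those pairs for which, in addition, $A=c\,ab^T$ with $a,b\in\{\pm1\}^h$, where $c>\sqrt{2h}$.

To check the second example, use the Khintchine inequality $\mathbb E|\langle w,b\rangle|\ge|w|/\sqrt2$ for uniform signs $b$ [21]. For every matrix $W$ it gives
$$\max_{a,b}a^TWb\ \ge\ \mathbb E_b\sum_i|(Wb)_i|\ \ge\ (2h)^{-1/2}\sum_{i,j}|W_{ij}|.$$
By duality, the convex hull of the matrices $c\,ab^T$ contains the cube of radius $c/\sqrt{2h}>1$.

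Fix a dictionary. Write $\mathbb B_\rho$ for the closed $\rho$-neighborhood of $\mathbb B$, and choose $\rho>0$ with $\mathbb B_{2\rho}\subset\operatorname{int}\operatorname{conv}\mathcal D$. The differences of elements of $\mathcal D$ generate a full-rank lattice $\Gamma\subset\mathbb G$. Fix $o\in\mathcal D$ and put $\Gamma_n=no+\Gamma$.

**Lemma 1 (Unbiased Rounding).** *There is $L_0$, depending only on $\mathcal D$ and $\rho$, with the following property. Let $L\ge L_0$, and let $\gamma_1,\dots,\gamma_L\in\mathbb B_{2\rho}$ have their sum in $\Gamma_L$. Then there is a random word $(a_1,\dots,a_L)\in\mathcal D^L$ with $\mathbb Ea_n=\gamma_n$ for every $n$, and with $\sum_na_n=\sum_n\gamma_n$ for every outcome.*

The proof is in Appendix A.1.

### 4.2 Performance Analysis

**Theorem 1 (Upper Bound).** *Let $s\ge1$ and $M>0$, let $K$ satisfy $(\mathrm K^+)$, and let $\mathcal D$ be a dictionary. There is $C=C(s,m,M,K,d,h,\mathcal D)$ such that the following holds in either model, for all $N\ge2$, $r\in\mathcal R^s(M)$ and $g\in\mathbb B^N$.*

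*(a) There are $\hat g\in\mathcal D^N$ and $H\in\mathbb G$ with $|H-\mathrm{id}|\le C/N$ such that*
$$\|H\circ\Phi_{\hat g}-\Phi_g\|_{C(K)}\le C\varepsilon_N.$$

*(b) There is a controller $\hat g$ such that*
$$\|\Phi_{\hat g}-\Phi_g\|_{C(K)}\le C\varepsilon_N,$$
*where $\hat g[n]\in\mathcal D$ for $n<N-p$, and each remaining $\hat g[n]$ is an element of $\mathcal D$ times a scalar in $[-C,C]$.*

The proof is in Appendix A.3, and its idea is as follows. The two trajectories differ by a term $\delta U_t(x_t)$, where $U_t\in\mathbb G$ is the accumulated rounding error, together with the propagated effect of this term on the dynamics. The map $H$ removes the term at the final time. The nonlinear part of its effect is $O(\delta^\beta)$. The rest is a sum of $O(N)$ functions of the input, each of size $\delta^2$ in $C^{s-1}$. We arrange that the means of these functions telescope, and then select an outcome in which their fluctuations nearly cancel on all of $K$.

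In (a), the map $H$ acts on each token separately, so an affine head reading the class token absorbs it. Part (b) needs no head. It tunes only $p$ of the layer-wise scales already present in the design of [25].

Blocks built from softmax attention, GELU and pre-LayerNorm with a positive stabilizer have bounded derivatives of every order. If their weights are uniformly bounded, we may take $s>1+D/2$, and Theorem 1 gives $O(N^{-2})$ on every compact set.

**Corollary 1 (General Controls).** *Consider the flow under the assumptions of Theorem 1, but let $g:[0,1]\to\mathbb B$ be any measurable control. Then some $\hat g\in\mathcal D^N$ satisfies $\|\Phi_{\hat g}-\Phi_g\|_{C(K)}\le C/N$. If $g$ has bounded variation, then (a) and (b) hold with the additional error $C\operatorname{Var}(g)N^{-2}$.*

The proof is in Appendix A.4. The case $s=1$ recovers Theorem 2 of [25] for controls in $\mathbb B$. This includes the levels $\pm1$, since replacing $\pm c$ by $\pm1$ changes the map by $O(c-1)$, uniformly in $N$.

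### 4.3 Controller Design and Selection

**Design:** Every point of $\mathbb G$ is a convex combination of the vertices of a cell of $\Gamma_n$. These vertices lie within a fixed distance $C_\Gamma$ of the point. Fix an integer $L\ge\max\{L_0,2C_\Gamma/\rho\}$ and let $N$ be large. Cut the layers at $0=n_0<n_1<\dots<n_{j_*}=N$ into segments of lengths in $[L,2L)$, and put $\mathcal I_j=[n_j\delta,n_{j+1}\delta)$.

Start from $\zeta_0=0$ and $k_{-1}=0$, and process the segments $j=0,1,\dots$ in order.

1. Set $\gamma[n_j]=g[n_j]+\delta k_{j-1}$, and $\gamma[n]=g[n]$ in the other layers of the segment.
2. Draw a finitely valued *carry* $\zeta_{j+1}\in\mathbb G$, independently of all earlier choices, such that
$$\mathbb E\zeta_{j+1}=0,\qquad|\zeta_{j+1}|\le C_\Gamma,\qquad\zeta_{j+1}+\sum_{n<n_{j+1}}\gamma[n]\in\Gamma_{n_{j+1}}.$$
3. Given $\zeta_j$ and $\zeta_{j+1}$, draw the word $(\hat g[n])_{n_j\le n<n_{j+1}}$ from Lemma 1, with fresh randomness and with means
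$$\gamma[n]+\frac{\zeta_{j+1}-\zeta_j}{n_{j+1}-n_j}.$$
4. Define the accumulated error and the next correction by
$$U_t=\frac1\delta\int_0^t(\hat g_\tau-\gamma_\tau)\,d\tau,\qquad k_j=\frac1\delta\int_{\mathcal I_j}\mathbb E\big[U'_{t^+}\circ\hat g_t\big]\,dt\in\mathbb G.\tag{3}$$

We check by induction that this is well defined. Suppose $\delta|k_{j-1}|\le\rho$. The means in step 3 then lie in $\mathbb B_{2\rho}$, and their sum lies in $\Gamma_{n_{j+1}-n_j}$ by step 2. So Lemma 1 applies, and $U_{n_{j+1}\delta}=\zeta_{j+1}$. On the segment we have $|U_t|\le C_\Gamma+2L\operatorname{diam}\mathcal D$. This bounds $|k_j|$ independently of $j$ and $N$, so $\delta|k_j|\le\rho$ for large $N$.

The quantities $k_j$ and $\gamma$ are deterministic, and $\mathbb E\hat g=\gamma$. Hence
$$\mathbb EU_t=0,\qquad|U_t|\le C,\qquad|\gamma_t-g_t|\le C\delta.\tag{4}$$
On the closure of $\mathcal I_j$, the process $U_t$ depends only on $\zeta_j$ and the $j$-th word.

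**Selection:** The final controller is one outcome of this construction. We choose it with the next lemma, proved in Appendix A.2. Let $\Omega$ be a closed ball containing $K$.

**Lemma 2 (Uniform Balancing).** *Let $\sigma>0$ and let $K$ satisfy $(\mathrm K^+)$. Let $F_1,\dots,F_n$ be finitely valued random elements of the unit ball of $C^\sigma(\Omega;X)$. One can choose a possible value $f_j$ of each $F_j$ so that*
$$\Big\|\sum_j(f_j-\mathbb EF_j)\Big\|_{C(K)}\le C\Delta(n),\qquad\Delta(n):=\sum_{0\le i\le\log_2n}2^{\,i(1/2-\sigma/m)},$$
*where $C$ does not depend on $n$ or on the $F_j$.*

## 5 Can More Rank or More Precision Help?

Let $\mathcal A\subset\mathbb R$ be finite and let $\Lambda\ge1$. An *$(\mathcal A,\Lambda)$-controller* has the form
$$\hat g[n]=(a_n\bar A_n,\ b_n\bar B_n),\qquad|a_n|,|b_n|\le\Lambda,$$
where $\bar A_n$ and $\bar B_n$ have entries in $\mathcal A$. This class covers every fixed bit width and every rank, with two real scales in each layer. It also covers products of binary factors of fixed size.

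**Theorem 2 (Lower Bound).** *Let $s\ge1$ and $M>0$, let $K$ satisfy $(\mathrm K^-)$, and fix $\mathcal A$ and $\Lambda$. There are $c_*>0$ and $N_0$ such that the following holds in either model. For each $N\ge N_0$ there are $r\in\mathcal R^s(M)$ and a constant controller $g[n]=(0,B)$ with $|B|=1$ such that*
$$\|H\circ\Phi_{\hat g}-\Phi_g\|_{C(K)}\ge c_*N^{-\alpha}$$
*for every $(\mathcal A,\Lambda)$-controller $\hat g$ and every affine $H:X\to X$ with $\operatorname{Lip}(H)\le\Lambda$.*

The proof is in Appendix B. Its idea is that a quantized controller cannot point in the direction $B$, so its trajectory must deviate from the target by about $\delta$. At some inputs, the frozen blocks turn this deviation into a drift of one sign, which costs $\delta^\beta$. At order $N$ other inputs, they record its Hadamard coefficients, which cannot all be small.

Suppose now that $K$ satisfies both $(\mathrm K^+)$ and $(\mathrm K^-)$. For every dictionary and all large $N$, the two theorems give
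$$c_*N^{-\alpha}\ \le\ \sup_{r\in\mathcal R^s(M),\ g\in\mathbb B^N}\ \ \inf_{\substack{\hat g\in\mathcal D^N\\ H\text{ affine},\ \operatorname{Lip}(H)\le2}}\|H\circ\Phi_{\hat g}-\Phi_g\|_{C(K)}\ \le\ C\varepsilon_N.$$
The rank-one binary dictionary thus already has the optimal worst-case exponent. More rank, more bits and bounded layer-wise scales leave this exponent unchanged, although they may improve the constant.

## 6 Conclusion

We have extended the binary reachability theorem of [25] to networks of finite depth and found its optimal exponent once an affine correction is allowed. For sufficiently smooth blocks, accuracy $\varepsilon$ is reached at depth of order $\varepsilon^{-1/2}$, where first-order bounds require $\varepsilon^{-1}$.

The results have several limits. A factor $\log N$ remains open on the line $s=1+m/2\ge2$. The constants depend on the dimensions, so the bounds do not predict the accuracy of a particular shallow ViT. Theorem 1 concerns existence and says nothing about training. The lower bound uses general $C^s$ blocks that depend on $N$, and we do not claim it for attention blocks specifically.

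## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Since $\mathbb B_{2\rho}$ is a compact subset of $\operatorname{int}\operatorname{conv}\mathcal D$, each of its points is a mixture of a point of $\operatorname{conv}\mathcal D$ and a fixed positive share of the barycenter of $\mathcal D$. So there is $w_0>0$ such that
$$\gamma_n=\sum_{a\in\mathcal D}w_{n,a}\,a,\qquad\sum_aw_{n,a}=1,\qquad w_{n,a}\ge w_0.$$
Put $W_a=\sum_nw_{n,a}$ and consider the linear system
$$\sum_a\nu_a=L,\qquad\sum_a\nu_aa=\sum_n\gamma_n.$$
It has the real solution $W$. It also has an integer solution, because $\sum_n\gamma_n\in\Gamma_L$. After dividing the second equation by $c$, the homogeneous system has integer coefficients. Its integer solutions therefore form a full-rank lattice in its real solution space. Hence some integer solution $\nu$ satisfies $\max_a|\nu_a-W_a|\le C_{\mathcal D}$.

For $L\ge L_0:=C_{\mathcal D}/w_0$, the numbers $\tilde w_{n,a}=w_{n,a}+(\nu_a-W_a)/L$ are nonnegative. They have row sums $1$ and column sums $\nu_a$, and $\sum_a\tilde w_{n,a}a=\gamma_n$. Split column $a$ into $\nu_a$ equal columns. The result is a doubly stochastic matrix, hence a convex combination of permutation matrices [1]. Each permutation gives a word that contains $a$ exactly $\nu_a$ times. The convex combination is the required distribution. ∎

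### A.2 Proof of Lemma 2

We use the following form of the partial coloring theorem [13].

> Let $v_i\in\mathbb R^n$, $y\in[-1,1]^n$ and $a_i\ge0$, with $\sum_i\exp(-a_i^2/16)\le n/16$. Then some $\tilde y\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\tilde y-y,v_i\rangle|\le a_i|v_i|$ for all $i$.

The original statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives the form above, also for countably many constraints.

**Step 1: reduction to linear functionals.** For $l\ge0$, let $K_l\subset K$ be a maximal set with mutual distances greater than $2^{-l}$. Then $|K_l|\le C2^{lm}$. For $l\ge1$, a volume bound shows that at most $C2^{lm}$ pairs $(z,\tilde z)\in K_l\times K_{l-1}$ satisfy $|z-\tilde z|\le3\cdot2^{-l}$.

Let $f^z$ be the Taylor polynomial of $f$ at $z$ of degree $\lceil\sigma\rceil-1$. For each such pair, expand $f^z-f^{\tilde z}$ in the monomials $(2^l(x-z))^\iota$. The coefficients are
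$$2^{-l|\iota|}\,\partial^\iota(f-f^{\tilde z})(z)/\iota!.$$
They are linear in $f$, and Taylor's theorem bounds them by $C2^{-l\sigma}\|f\|_{C^\sigma}$. For $l=0$, use the coefficients of $f^z$ with $z\in K_0$. Taking coordinates in $X$, we get sets $\mathcal L_l$ of at most $C_02^{lm}$ real functionals, each of norm at most $C2^{-l\sigma}$.

Given $x\in K$, choose $z_l\in K_l$ within $2^{-l}$ of $x$. Then $f^{z_l}(x)\to f(x)$, and telescoping gives
$$\|f\|_{C(K)}\le C\sum_{l\ge0}\max_{\lambda\in\mathcal L_l}|\lambda(f)|.\tag{5}$$

**Step 2: signs.** We claim that any $f_1,\dots,f_n$ in the unit ball of $C^\sigma$ admit signs $y_j$ with $\|\sum_jy_jf_j\|_{C(K)}\le C\Delta(n)$.

Start from $y=0$. Suppose that $k$ coordinates are still *active*, that is, different from $\pm1$. Put $C_1=2C_0/(1-2^{-m})$. If $k<16C_1$, round them arbitrarily, at bounded cost. Otherwise let $l_0\ge0$ be the largest integer with $C_12^{l_0m}\le k/16$.

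Apply partial coloring on the active coordinates to the vectors $(\lambda(f_j))_j$, $\lambda\in\mathcal L_l$. Use the thresholds $a_l=0$ for $l\le l_0$, and define them by $\exp(-a_l^2/16)=2^{-2m(l-l_0)}$ for $l>l_0$. The sum in the hypothesis is at most $C_12^{l_0m}\le k/16$. By (5), the function $\sum_jy_jf_j$ changes in $C(K)$ by at most
$$C\sqrt k\sum_{l>l_0}\sqrt{l-l_0}\;2^{-l\sigma}\le Ck^{1/2-\sigma/m}.$$
The number $k$ at least halves in each round, so it visits each range $[2^i,2^{i+1})$ at most once. Summing over the rounds proves the claim.

**Step 3: distributions.** For large $q$, choose for each $j$ a list of $2^q$ possible values of $F_j$, with repetitions, whose average is within $1/n$ of $\mathbb EF_j$. Pair the entries within each list. Apply Step 2 to the $2^{q-1}n$ differences, and keep from each pair the entry indicated by its sign. The sum of the list averages changes by at most
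$$C2^{-q}\Delta(2^qn)\le C2^{-q/2}\Delta(n),$$
because $\Delta(2^qn)\le\Delta(n)\sum_{i=0}^q2^{i/2}$. Repeat with $q-1,\dots,1$. One entry remains in each list, and the total error is at most $1+C\Delta(n)$. Since $\Delta(n)\ge1$, the lemma follows. ∎

### A.3 Proof of Theorem 1

Bounded values of $N$ are covered by enlarging $C$, so let $N$ be large. Let $\hat g$ be the random controller of Section 4.3. Let $x_t$ and $\hat x_t$ solve (1) from $x\in\Omega$ under $g$ and $\hat g$. Both are uniformly bounded. All estimates below are uniform in $x$ and in the outcome.

**Step 1: removing the affine error.** Define $y_t$ by $y_0=x$ and
$$\dot y_t=(r_t+\gamma_t)(\hat x_{t^-})-\delta\,U'_{t^+}(r_t+\hat g_t)(\hat x_{t^-}).$$
Since $\delta\dot U_t=\hat g_t-\gamma_t$, the product rule gives
$$y_t=\hat x_t-\delta U_t(\hat x_t),\qquad t\in\mathbb T.\tag{6}$$
For the network, the product rule is the identity
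$$U_{t+\delta}(\hat x_{t+\delta})-U_t(\hat x_t)=(U_{t+\delta}-U_t)(\hat x_t)+U'_{t+\delta}(\hat x_{t+\delta}-\hat x_t).$$
Put $H=\mathrm{id}-\delta U_1$ and $v_t=y_t-x_t$. Then $v_1=H(\Phi_{\hat g}(x))-\Phi_g(x)$.

By (4) and (6), $|\dot v_t|\le C(|v_{t^-}|+\delta)$. Gronwall's inequality yields
$$|v_t|+|\hat x_t-x_t|\le C\delta,\qquad t\in\mathbb T.\tag{7}$$
This proves (a) for $s=1$. In Steps 2–4, let $\sigma=s-1>0$.

**Step 2: expansion along the target.** Put $J_t=D(r_t+g_t)(x_{t^-})$. Taylor's theorem, (6) and (7) give
$$\dot v_t=J_tv_{t^-}+\delta q_t+O(\delta^\beta),$$
where
$$q_t=J_tU_{t^-}(x_{t^-})-U'_{t^+}(r_t+\hat g_t)(x_{t^-})+\delta^{-1}(\gamma_t-g_t)(x_{t^-}).$$
Let $P_t$ be the fundamental solution for $J$, and put $T_t=P_1P_t^{-1}$. By (2),
$$v_1=\delta^2\sum_jF_j(x)+O(\delta^\beta),\qquad F_j(x)=\frac1\delta\int_{\mathcal I_j}T_{t^+}q_t\,dt.\tag{8}$$
Here $x_t$, $J_t$ and $T_t$ are deterministic. Thus $F_j$ depends only on $\zeta_j$ and the $j$-th word.

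We claim that $\|F_j\|_{C^\sigma(\Omega)}\le C$. The maps $x\mapsto x_t$ are uniformly Lipschitz. Suppose they are bounded in $C^a(\Omega)$ for some $a\ge1$. By composition, $J_t$ is bounded in $C^{\min\{a,\sigma\}}(\Omega)$. Multiplication is bounded in this space, so the product formula for the network, or the Dyson series for the flow, bounds $P_t$ and $T_t$ in it. Since $D_xx_t=P_t$, the maps $x_t$ are then bounded in $C^{1+\min\{a,\sigma\}}(\Omega)$.

After finitely many repetitions, $x_t$, $r_t(x_{t^-})$, $J_t$ and $T_t$ are bounded in $C^\sigma(\Omega)$, uniformly in $t$ and $N$. The claim follows from (4) and $|\mathcal I_j|\le2L\delta$.

**Step 3: the means telescope.** Since $\mathbb EU_t=0$,
$$\mathbb Eq_t=\Big(\delta^{-1}(\gamma_t-g_t)-\mathbb E[U'_{t^+}\circ\hat g_t]\Big)(x_{t^-}).$$
For $k\in\mathbb G$, put $\Theta_j(k)=T_{n_j\delta}\,k(x_{n_j\delta})$. Both $T_t$ and $x_t$ vary by $O(\delta)$ over a segment. The definition of $\gamma$ and (3) therefore give
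$$\mathbb EF_j=\Theta_j(k_{j-1})-\Theta_{j+1}(k_j)+O(\delta).$$
There are at most $N$ segments, so $\|\sum_j\mathbb EF_j\|_{C(K)}\le C$.

**Step 4: selecting an outcome.** We fix the randomness in three rounds: the carries of even index, then the carries of odd index, and then the words.

Each segment has one even and one odd endpoint, and the law of its word depends only on its two carries. So in each round, the conditional expectation of $\sum_jF_j$, given the variables of this round and the values fixed earlier, is a sum of at most $N$ terms. Each term depends on a single variable of the round and is bounded in $C^\sigma(\Omega)$.

The variables within a round are conditionally independent, so any choice of possible values is jointly possible. By Lemma 2, we can fix them so that the conditional expectation moves by at most $C\Delta(N)$ in $C(K)$. After three rounds we have an outcome with $\|\sum_jF_j\|_{C(K)}\le C\Delta(N)$. By (8),
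$$\|H\circ\Phi_{\hat g}-\Phi_g\|_{C(K)}\le C\big(N^{-\beta}+N^{-2}\Delta(N)\big).$$
The quantity $\Delta(N)$ is $O(N^{1/2-\sigma/m})$, $O(\log N)$ or $O(1)$ according as $\sigma$ is less than, equal to or greater than $m/2$. The right side is therefore at most $C\varepsilon_N$, which proves (a).

**Step 5: tuning the last layers.** The argument above applies unchanged to the first $N-p$ layers. With $t_1=1-p\delta$, it gives a controller on these layers and a bounded $\zeta\in\mathbb G$ such that, for $x\in K$,
$$\hat x_{t_1}-x_{t_1}=\delta\zeta(x_{t_1})+O(\varepsilon_N).$$
The dictionary contains a basis of $\mathbb G$. Assign one basis element to each remaining layer, and choose bounded scalars so that
$$\sum_{n\ge N-p}\hat g[n]=\sum_{n\ge N-p}g[n]-\zeta.$$
On $[t_1,1]$, both trajectories stay within $O(\delta)$ of $x_{t_1}$. Over this interval their difference thus changes by $-\delta\zeta(x_{t_1})+O(\delta^2)$. This proves (b). ∎

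### A.4 Proof of Corollary 1

Let $\bar g\in\mathbb B^N$ consist of the averages of $g$ over the intervals $I_n$, and put $Y_t=\int_0^t(g-\bar g)$. Then $Y_1=0$, and $|Y_t|\le\delta\operatorname{osc}_{I_n}g$ on $I_n$. Along the trajectory of $g$,
$$\int_0^t(g_\tau-\bar g_\tau)(x_\tau)\,d\tau=Y_t(x_t)-\int_0^tY'_\tau\dot x_\tau\,d\tau.$$
Gronwall's inequality gives
$$\|\Phi_g-\Phi_{\bar g}\|_{C(K)}\le C\int_0^1|Y_t|\,dt\le C\min\{\delta,\ \delta^2\operatorname{Var}(g)\}.$$
Now apply Theorem 1 and (7) to $\bar g$. ∎

## B Proof of the Lower Bound

We prove Theorem 2. The construction has parameters $\theta,\lambda\in(0,1)$ and $\kappa>0$. We first choose $\theta$ and $\lambda$ small, then $\kappa$ large, and finally $N_0$. Up to and including (16), the constants $C$ do not depend on these parameters. No constant depends on $N$, $\hat g$ or $H$.

### B.1 Marked Inputs and the Target

By $(\mathrm K^-)$, the set $K$ is infinite. Among the sets obtained by deleting finitely many points from $K$, choose one, $K^\circ$, whose affine hull $V$ has the least dimension. Then $\dim V\ge1$, and deleting finitely many further points does not change $V$. Hence $K^\circ$ contains four disjoint affine bases of $V$, which we group into two pairs. Choose $\varrho\in(0,1]$ so that all points of these bases are more than $10\varrho$ apart. Fix a unit vector $e$ parallel to $V$, and let $\pi$ be the orthogonal projection onto $e^\perp$.

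Let $k$ be the power of two with $ND\le k<2ND$. Put $\ell=c_1N^{-1/m}$, with $c_1>0$ a small constant. By $(\mathrm K^-)$, the set $K^\circ$ contains $2(D+1)k$ points with mutual distances greater than $4\ell$. Each of them is within $5\varrho$ of at most one basis point. So, for one of the two pairs, at least $(D+1)k$ of them are farther than $5\varrho$ from both bases of that pair.

Call these points *sensors*. Call the points of one basis of the pair *anchors*, and those of the other *probes*. Write $\mathcal P$ for the set of probes. All three kinds of points are *marked*.

Tverberg's theorem [22] states that any set of at least $(D+1)(k-1)+1$ points in $\mathbb R^D$ can be partitioned into $k$ sets whose convex hulls have a common point. Partition the sensors accordingly into $Z_1,\dots,Z_k$, with common point $z_*$.

Consider the subspaces $\operatorname{span}\{z_*\bar A,\bar B,e\}$, where $\bar A$ and $\bar B$ have entries in $\mathcal A$. There are at most $|\mathcal A|^p$ of them, and each has dimension at most $3<D$. By a union bound on the unit sphere, some unit vector $B$ has distance at least $c_2$ from all of them, where $c_2>0$ depends only on $|\mathcal A|$, $d$ and $h$. We take $g[n]=(0,B)$. Every $(\mathcal A,\Lambda)$-controller then satisfies
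$$|\pi(\hat g_t(z_*)-B)|\ge c_2\quad\text{for all }t.\tag{9}$$

### B.2 The Frozen Blocks

Put $\eta=\delta$ for the network and $\eta=\delta/2$ for the flow. For $0\le j<\lfloor N/2\rfloor$, let $\psi_j$ equal $-1$ on $[2j\delta,2j\delta+\eta)$, $+1$ on $[2j\delta+\eta,2j\delta+2\eta)$, and $0$ elsewhere. These functions have disjoint supports.

Let $e_1,\dots,e_{D-1}$ be an orthonormal basis of $e^\perp$. Let $W$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $W^TW=kI$. Assign distinct columns of $W$ to the pairs $(j,a)$, and set
$$\xi_i(t)=\sum_{j,a}W_{i,(j,a)}\,\psi_j(t)\,e_a.$$
Then $\xi_i(t)\perp e$ and $|\xi_i(t)|\le\sqrt D$.

Let $\chi:X\to[0,1]$ be smooth, with $\chi(w)=1$ for $|w|\le1$ and $\chi(w)=0$ for $|w|\ge2$. Define $r_t(x)=\varphi_t(x-t^-B)\,e$, where
$$\begin{aligned}\varphi_t(w)={}&\theta\exp(-\kappa t^-)\sum_{z\in\mathcal P}\chi\Big(\frac{w-z}\varrho\Big)|w-z|^\beta\\&+\theta\exp(-\kappa)\,\ell^{s-1}\sum_{i=1}^k\sum_{z\in Z_i}\chi\Big(\frac{w-z}\ell\Big)\langle\xi_i(t),w-z\rangle.\end{aligned}$$
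For the network, $r_t$ is constant on each $I_n$, as required.

For large $N$ we have $2\ell\le\varrho$, so all bumps have disjoint supports. A probe bump lies in $C^s$, because $\beta=s$ or $\beta=2$. A sensor bump, including the factor $\ell^{s-1}$, is $\ell^s$ times a function of $(w-z)/\ell$ with uniformly bounded derivatives. Hence
$$\|\varphi_t\|_{C^s}\le C\theta\exp(-\kappa t^-),\tag{10}$$
and $r\in\mathcal R^s(M)$ for small $\theta$.

The function $\varphi_t$ vanishes at every marked point, and on the ball of radius $\varrho$ around each anchor. For marked $x$, the target trajectory is therefore $x+tB$, and $\Phi_g(x)=x+B$.

### B.3 An Accurate Controller Must Track the Target

Fix $\hat g$ and $H$ as in the theorem, and let $\varepsilon$ be their error. We may assume $\varepsilon<\theta\exp(-\kappa)$, since otherwise the claim holds. The variable $w_t=\hat x_t-tB$ solves
$$\dot w_t=\hat g_t(w_{t^-}+t^-B)-B+\varphi_t(w_{t^-})\,e.$$
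Let $Q_t$ be the affine solution map of this equation without its last term, and put $P_t=Q_t'$. By (2),
$$w_t(x)=Q_t(x)+\int_0^t\varphi_\tau(w_{\tau^-}(x))\,P_tP_{\tau^+}^{-1}e\,d\tau,\qquad t\in\mathbb T.\tag{11}$$

Put $u_t(x)=Q_t(x)-x$ and $\omega_t=\max_{x\in\mathcal P}|u_t(x)|$. Then $\omega_0=0$, and $\omega$ is Lipschitz with a constant $C_1$. Since $\mathcal P$ is an affine basis of $V$,
$$|u_t(x)|\le C\omega_t\ \text{ on }\operatorname{conv}K^\circ,\qquad|P_te-e|+|P_t^{-1}e-e|\le C\omega_t.\tag{12}$$
For marked $x$ we have $|\varphi_t(w)|\le C\theta|w-x|$. So (11), (12) and Gronwall's inequality give
$$|w_t(x)-Q_t(x)|\le C\theta\int_0^t\omega_{\tau^-}\,d\tau.\tag{13}$$
The affine map $G(x)=H(Q_1(x)+B)-B$ has bounded linear part $G'=H'P_1$. At a marked point $x$, the error bound reads
$$\Big|G(x)-x+\int_0^1\varphi_t(w_{t^-}(x))\,G'P_{t^+}^{-1}e\,dt\Big|\le\varepsilon.\tag{14}$$

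Let $t_*$ be the first time in $\mathbb T$ at which $\omega\ge\lambda$, and put $R=\theta\exp(-\kappa t_*)$. If there is no such time, put $t_*=1$ and $R=0$. By (10), the part of the integral in (14) after $t_*$ is at most $CR$. For small $\lambda$, (12) and (13) show that $|w_{t^-}(x)-x|\le\varrho$ for all marked $x$ and all $t<t_*$.

*Anchors.* At an anchor, the integrand in (14) vanishes before $t_*$. The anchors form an affine basis of $V$. Using (12) for the second estimate, we get
$$|G(x)-x|\le C(\varepsilon+R)\ \text{ on }\operatorname{conv}K^\circ,\qquad|G'P_{t^+}^{-1}e-e|\le C(\omega_{t^+}+\varepsilon+R).\tag{15}$$
We have $\varepsilon+R\le2\theta$, and $\omega_{t^+}\le\lambda+C_1\delta$ for $t<t_*$. So for small $\theta,\lambda$ and large $N$, we have $\langle e,G'P_{t^+}^{-1}e\rangle\ge1/2$ for $t<t_*$.

*Probes.* At a probe $x$, take the inner product of the vector in (14) with $e$. This gives
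$$\theta\int_0^{t_*}\exp(-\kappa t^-)\,|w_{t^-}(x)-x|^\beta\,dt\le C(\varepsilon+R).$$
For $t\le t_1\le t_*$, (13) implies
$$\omega_{t^-}\le\max_{x\in\mathcal P}|w_{t^-}(x)-x|+C\theta\int_0^{t_1}\omega_{\tau^-}\,d\tau.$$
Take $L^\beta(0,t_1)$ norms. For small $\theta$, the last term can be absorbed on the left. We obtain
$$\theta\exp(-\kappa t_1)\int_0^{t_1}\omega_{t^-}^\beta\,dt\le C_2(\varepsilon+R),\qquad0\le t_1\le t_*,\tag{16}$$
with $C_2$ independent of $\kappa$.

*The level $\lambda$ is never reached.* Suppose it is. Then $\varepsilon<R$. With $b=\lambda/(8C_1)$, the Lipschitz bound gives $t_*\ge8b$. If $\delta\le2b$, it also gives $\omega_{t^-}\ge\lambda/2$ on $[t_*-2b,t_*-b]$. Taking $t_1=t_*-b$ in (16) yields
$$\exp(\kappa b)\,b\,(\lambda/2)^\beta\le2C_2.$$
We fix $\kappa$ so large that this is false.

Hence $t_*=1$ and $R=0$. From now on, constants may depend on $\theta$, $\lambda$ and $\kappa$. Inequality (16) becomes
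$$\int_0^1\omega_{t^-}^\beta\,dt\le C\varepsilon.\tag{17}$$

### B.4 The Bound $N^{-\beta}$

Since $|u_t(z_*)|\le Ct$, we have
$$\tfrac d{dt}u_t(z_*)=\hat g_t(z_*)-B+O(t).$$
Choose a constant $t_0\in(0,1]$ such that the last term has norm at most $c_2/2$ on $[0,t_0]$. Define
$$\mu_j=\int_0^1\psi_j(t)\,\pi u_{t^-}(z_*)\,dt=\int_{2j\delta}^{2j\delta+\eta}\pi\big(u_{t^-+\eta}(z_*)-u_{t^-}(z_*)\big)\,dt.$$
In the last integral, $[t^-,t^-+\eta)$ lies in $I_{2j}$, where $\hat g$ is constant. So (9) gives
$$|\mu_j|\ge c_2\eta^2/2\ge c_2\delta^2/8\qquad\text{for }0\le j<\lfloor t_0N/2\rfloor.\tag{18}$$
By (18), (12), Hölder's inequality and (17),
$$\delta\le C\sum_j|\mu_j|\le C\int_0^1\omega_{t^-}\,dt\le C\varepsilon^{1/\beta}.$$
Therefore
$$\delta^\beta\le C\varepsilon.\tag{19}$$

### B.5 The Bound $N^{-3/2-(s-1)/m}$

Put $\bar\omega_t=\omega_{t^-}+\int_0^1\omega_{\tau^-}\,d\tau+\delta$. This function is bounded, and $\omega_{t^+}\le C\bar\omega_t$. By (17) and (19),
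$$\int_0^1\bar\omega_t^2\,dt\le C\int_0^1\bar\omega_t^\beta\,dt\le C\varepsilon.\tag{20}$$
Fix a sensor $z\in Z_i$ and write $w_t=w_t(z)$. By (12) and (13), both $|w_{t^-}-z|$ and $|\varphi_t(w_{t^-})|$ are at most $C\bar\omega_t$. Then (14), (15) and (20) give
$$\Big|\int_0^1\varphi_t(w_{t^-})\,dt\Big|\le C\varepsilon.\tag{21}$$
Taylor expansion at $z$, together with (10), gives
$$\varphi_t(w_{t^-})=\theta\exp(-\kappa)\,\ell^{s-1}\langle\xi_i(t),w_{t^-}-z\rangle+O(\bar\omega_t^\beta).$$
Since $\xi_i(t)\perp e$, (11) and (12) imply
$$\big|\langle\xi_i(t),\,w_{t^-}-z-u_{t^-}(z)\rangle\big|\le C\int_0^1\bar\omega_\tau(\bar\omega_\tau+\bar\omega_t)\,d\tau.$$
Insert the last two estimates in (21) and use (20). The result is
$$\ell^{s-1}\Big|\int_0^1\langle\xi_i(t),u_{t^-}(z)\rangle\,dt\Big|\le C\varepsilon\qquad\text{for every }z\in Z_i.$$
The integral is affine in $z$, and $z_*\in\operatorname{conv}Z_i$. So the same bound holds at $z_*$, for every $i$:
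$$\ell^{s-1}\Big|\sum_{j,a}W_{i,(j,a)}\langle e_a,\mu_j\rangle\Big|\le C\varepsilon.$$
Square this inequality and average over $i$. Since $W^TW=kI$, we get
$$\ell^{2(s-1)}\sum_j|\mu_j|^2\le C\varepsilon^2.$$
By (18), $\sum_j|\mu_j|^2\ge N^{-3}/C$. As $\ell=c_1N^{-1/m}$, it follows that
$$N^{-3/2-(s-1)/m}\le C\varepsilon.$$
Together with (19), this gives $\varepsilon\ge c_*N^{-\alpha}$. ∎
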